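# A Sharp Rate Limit for Infeasible Path-Following with Full Nesterov-Todd Steps and the Quadratic Kernel

Claude

*Autonomous unpublished manuscript*

We determine how far parameter tuning can accelerate Kheirfam's infeasible interior-point algorithm for semi-definite optimization, whose steps come from the kernel function $\frac12(t-1)^2$. We allow arbitrary barrier parameters and updates, provided that the steps are full and the iterates stay in a Frobenius neighborhood of the infeasible central path. For every neighborhood radius and every $\gamma\in(0,\frac14)$, we construct a strictly feasible problem with a unique, strictly complementary solution on which every such run from the standard starting point has duality gap at least $c\gamma^k$ after $k$ steps, with $c>0$. The constant $\frac14$ is sharp: under strict complementarity and the usual assumption on the starting point, $\log_4(1/\varepsilon)+O(\log\log(1/\varepsilon))$ steps suffice for each fixed problem. For linear optimization, the same steps achieve every linear rate.

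**Keywords:** *Infeasible interior-point algorithm, Semi-definite optimization, Full Nesterov-Todd step, Kernel function, Lower bound.*

## 1. Introduction

Throughout, $S^n$ is the space of real symmetric $n\times n$ matrices, $E$ is an identity matrix, $A\bullet B=\mathrm{Tr}(AB)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We study the semi-definite optimization (SDO) problems

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$

with linearly independent $A_i\in S^n$. The *standard starting point* of an infeasible interior-point method (IIPM) is $(\xi E,0,\xi E)$. One usually assumes that some optimal solution satisfies

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\xi E.\tag1$$

Let $r_p^0$ and $r_d^0$ be the initial values of the residuals $(b_i-A_i\bullet X)_i$ and $C-\sum y_iA_i-S$. A point with $X,S\succ0$ is *$\nu$-feasible* if its residuals are $\nu r_p^0$ and $\nu r_d^0$. It is an *$\varepsilon$-solution* if $X\bullet S$ and both residual norms are at most $\varepsilon$.

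The Nesterov-Todd (NT) scaling matrix is the unique $P\succ0$ with $PSP=X$. With $V=\mu^{-1/2}P^{1/2}SP^{1/2}$, proximity is measured by

$$\sigma(X,S;\mu)=\|E-V\|=\Big(\sum_{i=1}^n\big(1-\sqrt{\lambda_i(XS)/\mu}\big)^2\Big)^{1/2}.\tag2$$

For the kernel function $\frac12(t-1)^2$, the scaled primal and dual displacements add up to $E-V$. In the original variables, the step from a $\nu$-feasible point is the unique solution of

$$A_i\bullet\Delta X=\theta\nu(r_p^0)_i,\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=\theta\nu r_d^0,\qquad \Delta X+P\Delta SP=\sqrt\mu\,P-X.\tag3$$

A full step replaces $\nu$ by $(1-\theta)\nu$, and the new iterate satisfies

$$X^++PS^+P=X+\sqrt\mu\,P.\tag4$$

For $R\succ0$ and $\eta>0$, both (2) and the step are invariant under

$$X\mapsto R^{-1}XR^{-1},\qquad S\mapsto RSR/\eta,\qquad \mu\mapsto\mu/\eta,\tag5$$

when the data and the starting point are transformed accordingly.

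Let $\mathcal N_\tau(\nu)$ be the set of $\nu$-feasible points with $\sigma(X,S;\nu\xi^2)\le\tau$. A **$\tau$-run** is a finite or infinite sequence of points $(X^k,y^k,S^k)\in\mathcal N_\tau(\nu_k)$ linked by full steps (3), with arbitrary $\mu_k>0$ and $\theta_k\in[0,1)$, and with $\nu_{k+1}=(1-\theta_k)\nu_k$. The parameters may be chosen with complete knowledge of the problem. A run is *standard* if it begins at the standard starting point with $\nu_0=1$. A step with $\theta=0$ and $\mu=\nu\xi^2$ is a *centering step*.

Full-step IIPMs were introduced by Roos [12] for linear optimization (LO) and extended to SDO by Mansouri and Roos [7]. Liu and Sun [5] used the quadratic kernel in the feasibility step. Kheirfam [3] used it in the centering steps as well, and obtained an $O(n\log(1/\varepsilon))$ bound. We need two of his results [3, Lemma 7, Corollary 11 and Section 3.6].

- **(K1)** Under (1), his algorithm generates a standard $\frac12$-run. Each main iteration multiplies $\nu$ by $1-\frac3{20n}$ and takes at most eight steps.
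- **(K2)** A centering step maps $\mathcal N_{1/2}(\nu)$ into itself and multiplies $\sigma$ by at most $\frac45$.

Later work on full NT steps, such as [15], improves the constants. The counterexample of Gu and Roos [2] concerns the factor $n$. Our subject is the factor $\log(1/\varepsilon)$.

For other directions, that factor can be beaten. Under strict complementarity, Luo, Sturm and Zhang [6] obtained superlinear convergence with the classical NT direction by centering more and more accurately. Under further conditions, superlinear IIPMs are given by Kojima, Shida and Shindoh [4], Potra and Sheng [10] and Sim [13]. A recent higher-order feasible method is given in [8].

The closest negative results that we know are an example in [4] and the work of Monteiro and Wright [9]. The former suggests that a predictor-corrector method needs additional centering to be superlinear. The latter proves linear lower bounds for complementarity problems that have no strictly complementary solution.

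Here, we show that with the direction of [3], no amount of centering and no parameter rule can guarantee superlinear convergence of $\tau$-runs, even on regular problems. We also find the exact limit.

1. For all $\tau>0$ and $\gamma\in(0,\frac14)$, there is a strictly feasible problem satisfying (1), with a unique and strictly complementary solution, on which every standard $\tau$-run has $X^k\bullet S^k\ge c\gamma^k$ for some $c>0$ (Theorem 11).
2. On every strictly complementary problem satisfying (1), an explicit standard $\frac12$-run finds an $\varepsilon$-solution in $\log_4(1/\varepsilon)+O(\log\log(1/\varepsilon))$ steps as $\varepsilon\to0$ (Theorem 5). For LO, or if centering steps may be doubled in length, $o(\log(1/\varepsilon))$ steps suffice (Corollary 6).
3. A local lower bound holds on all the problems in item 2 whose strictly complementary solution has both matrices nonzero. It applies to small $\tau$ and $\nu$, and to most points of $\mathcal N_\tau(\nu)$ (Theorem 7).

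The observation that off-diagonal blocks of order $\sqrt\mu$ hinder fast convergence comes from [4, 6, 10]. Rescaling blocks by $\sqrt\mu$ is a standard device; see, e.g., [11]. The main difficulty in item 1 is that the standard starting point is exactly centered, so a well-informed rule might avoid or cancel the off-diagonal error. We exclude this with a potential function.

Section 2 analyzes the step near a strictly complementary solution and proves items 2 and 3. Section 3, which is independent of Section 2, proves item 1. Section 4 concludes.

## 2. The Full NT Step Near a Strictly Complementary Solution

In this section, we assume (1) and the existence of an optimal pair with $\bar X\bar S=0$ and $\bar X+\bar S\succ0$. The letter $K$ and the $O$-symbols stand for constants that may depend on the problem. We write $\beta=1-\theta$.

### 2.1. Some Basic Results

By (5), we may take $\xi=1$ in the local analysis. After an orthogonal change of basis, $\bar X=\mathrm{diag}(\bar X_1,0)$ and $\bar S=\mathrm{diag}(0,\bar S_2)$, with $\bar X_1,\bar S_2\succ0$. The starting matrices $X^0=\mathrm{diag}(X_1^0,X_2^0)$ and $S^0=\mathrm{diag}(S_1^0,S_2^0)$ are block diagonal.

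Split each $Z\in S^n$ as $Z_B+Z_U+Z_N$, its upper left, off-diagonal and lower right parts. A subspace is *graded* if it contains the three parts of each of its elements. Put

$$\mathcal L=\{Z\in S^n:A_i\bullet Z=0\text{ for all }i\},\qquad t=\sqrt\nu,\qquad T_t=\mathrm{diag}(E,tE),$$

$$\hat X=T_t^{-1}XT_t^{-1},\qquad \hat S=T_tST_t/t^2,\qquad \mathcal L_t=T_t^{-1}\mathcal LT_t^{-1}.$$

This scaling is of type (5). It maps the affine spaces that define $\beta\nu$-feasibility to

$$\begin{aligned}\mathcal X(t,\beta)&=\mathrm{diag}\big((1-\beta t^2)\bar X_1+\beta t^2X_1^0,\ \beta X_2^0\big)+\mathcal L_t,\\ \mathcal S(t,\beta)&=\mathrm{diag}\big(\beta S_1^0,\ (1-\beta t^2)\bar S_2+\beta t^2S_2^0\big)+\mathcal L_t^\perp.\end{aligned}\tag6$$

**Lemma 1.** *The subspace $\mathcal L_t$ extends smoothly to $t=0$, and $\mathcal L_0$ and $\mathcal L_0^\perp$ are graded. For $t$ near $0$, there is a unique positive definite pair $X_c(t)\in\mathcal X(t,1)$, $S_c(t)\in\mathcal S(t,1)$ with $X_c(t)S_c(t)=E$. It is smooth in $t$ and block diagonal at $t=0$.*

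**Proof.** Choose a basis of $\{Z\in\mathcal L:Z_U=Z_N=0\}$. Extend it to a basis of $\{Z\in\mathcal L:Z_N=0\}$, and then to a basis of $\mathcal L$. Replace the elements of these three groups by $Z_B$, by $tZ_B+Z_U$ and by $t^2Z_B+tZ_U+Z_N$, respectively. This gives a basis of $\mathcal L_t$ for $t\ne0$. At $t=0$ these matrices remain independent, and each has only one nonzero part. Hence $\mathcal L_0$ is graded, and so is $\mathcal L_0^\perp$.

For $\beta=1$, the base points in (6) are positive definite. Thus the center exists and is unique, and it is smooth by the implicit function theorem. At $t=0$, conjugation by $\mathrm{diag}(E,-E)$ preserves both affine spaces, so it fixes the center. $\square$

We now apply (5) with $R=X_c(0)^{1/2}$ and $\eta=1$. Since $R$ is block diagonal, the setting above is preserved, and we obtain $X_c(0)=S_c(0)=E$. Gradedness then gives

$$\mathcal X(0,\beta)=\mathrm{diag}(E,\beta E)+\mathcal L_0,\qquad \mathcal S(0,\beta)=\mathrm{diag}(\beta E,E)+\mathcal L_0^\perp.\tag7$$

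We describe a point by the affine coordinate

$$Z=(\hat X-X_c(t))+(\hat S-S_c(t))\in S^n.$$

The two summands are the orthogonal projections of $Z$ onto $\mathcal L_t$ and $\mathcal L_t^\perp$.

**Lemma 2.** *Let $t>0$ be small, and write $\sigma=\sigma(X,S;\nu)$. If $\|Z\|$ is small, then the point is $\nu$-feasible and $\sigma\le K\|Z\|$. If the point is $\nu$-feasible and $\sigma$ is small, then $\|Z\|\le K\sigma$.*

**Proof.** For small $Z$, the matrices $\hat X$ and $\hat S$ are close to $E$, and $\hat X^{1/2}\hat S\hat X^{1/2}=E+O(\|Z\|)$. This proves the first claim.

For the second, let $M=\hat X^{-1/2}X_c\hat X^{-1/2}$ and $d=\|E-M\|$. Since $(\hat X-X_c)\bullet(\hat S-X_c^{-1})=0$, we have

$$\frac{d^2}{1+d}\le\mathrm{Tr}(M+M^{-1}-2E)=(E-M)\bullet(\hat X^{1/2}\hat S\hat X^{1/2}-E)\le d\,\sigma(2+\sigma).$$

So $d=O(\sigma)$. It follows that $\hat X=X_c+O(\sigma)$ and $\hat S=\hat X^{-1}+O(\sigma)=S_c+O(\sigma)$. $\square$

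### 2.2. Linearization of the Step

Let $(X',S')$ be the new iterate, scaled with the old value of $t$. Put $\zeta=\sqrt{\mu/\nu}$, and let $\hat P\succ0$ satisfy $\hat P\hat S\hat P=\hat X$. By (4),

$$X'+\hat PS'\hat P=\hat X+\zeta\hat P,\qquad X'\in\mathcal X(t,\beta),\qquad S'\in\mathcal S(t,\beta).\tag8$$

We have $S^n=\mathcal L_t\oplus\hat P\mathcal L_t^\perp\hat P$. Therefore (8) has a unique solution, smooth in $(Z,t,\beta,\zeta)$, for small $(Z,t)$ and all real $\beta,\zeta$.

**Lemma 3.** *Let $t=0$, $\zeta=\beta$, and $Z=F+G$ with $F\in\mathcal L_0$ and $G\in\mathcal L_0^\perp$. Up to terms $O(\|Z\|^2)$,*

$$\begin{aligned}X'&=\mathrm{diag}(E,\beta E)+(1-\tfrac\beta2)F_B+\tfrac12F_U+\tfrac\beta2F_N,\\ S'&=\mathrm{diag}(\beta E,E)+\tfrac\beta2G_B+\tfrac12G_U+(1-\tfrac\beta2)G_N.\end{aligned}$$

**Proof.** By (7), the constant terms solve (8) for $Z=0$. Let $F'\in\mathcal L_0$ and $G'\in\mathcal L_0^\perp$ be the linear terms. We have $\hat P=E+H+O(\|Z\|^2)$, where $H=\frac12(F-G)$. The linear part of (8) is

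$$F'+G'+2\beta H_B+(1+\beta)H_U+2H_N=F+\beta H.$$

Thus $F'+G'=F-\beta H_B-H_U-(2-\beta)H_N$. Projecting onto the graded spaces $\mathcal L_0$ and $\mathcal L_0^\perp$ gives the result. $\square$

So the off-diagonal error is halved, whatever the value of $\beta$. We now pass to the scaling that belongs to the new iterate.

**Corollary 4.** *Fix $\beta\in(0,1]$, take $\mu=\beta^2\nu$, and split $Z=F+G$ as in Lemma 3. The coordinate of the new iterate is*

$$Z^+=(1-\tfrac\beta2)(F_B+G_N)+\tfrac12(F_N+G_B)+\frac{Z_U}{2\sqrt\beta}+O(\|Z\|^2+t),\tag9$$

*where the $O$-constant may depend on $\beta$. The three displayed terms are mutually orthogonal.*

**Proof.** The new scaled matrices are $T_{\sqrt\beta}^{-1}X'T_{\sqrt\beta}^{-1}$ and $T_{\sqrt\beta}S'T_{\sqrt\beta}/\beta$. Lemma 3 and smoothness in $t$ give (9). Orthogonality follows from gradedness. $\square$

### 2.3. An Upper Bound

A point of $\mathcal N_{1/2}(\nu)$ has $X\bullet S\le\frac94n\nu\xi^2$. It is therefore an $\varepsilon$-solution if $\nu\le4^{-J}$, where

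$$J=\Big\lceil\log_4\frac{\max\{\frac94n\xi^2,\|r_p^0\|,\|r_d^0\|\}}{\varepsilon}\Big\rceil.$$

**Algorithm 1.**

1. Run the algorithm of [3] until $\nu\le J^{-4}$.
2. Take centering steps until $\sigma(X,S;\nu\xi^2)\le J^{-2}$.
3. Take $J$ full steps (3), each with $\theta=\frac34$ and $\mu=\nu\xi^2/16$ for the current $\nu$.

**Theorem 5.** *Suppose that (1) and strict complementarity hold. For all $\varepsilon$ below a problem-dependent threshold, Algorithm 1 generates a standard $\frac12$-run and finds an $\varepsilon$-solution in $J+O(n\log J)$ steps. The last $O$-constant is absolute.*

**Proof.** By (K1) and (K2), the first two stages take $O(n\log J)$ steps. They end with $t\le J^{-2}$ and, by Lemma 2, with $\|Z\|\le KJ^{-2}$.

For $\beta=\frac14$, the coefficients in (9) are $\frac78$, $\frac12$ and $1$. Hence each step of the third stage halves $t$ and satisfies

$$\|Z^+\|\le\|Z\|+K(\|Z\|^2+t).$$

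For large $J$, induction shows that throughout this stage

$$\|Z\|\le KJ^{-2}+2KJ^{-2}+JK(4KJ^{-2})^2\le4KJ^{-2}.$$

By Lemma 2, the iterates stay in $\mathcal N_{1/2}(\nu)$. At the end, $\nu\le4^{-J}$. $\square$

A centering step of length two is Darvay's step [1, 14]. The next corollary identifies two situations in which the rate $\frac14$ can be beaten.

**Corollary 6.** *Under the assumptions of Theorem 5, an $\varepsilon$-solution can be reached from the standard starting point in $o(\log(1/\varepsilon))$ steps, within the sets $\mathcal N_{1/2}(\nu)$, if*

*(i) $C$ and all $A_i$ are diagonal, or*

*(ii) centering steps may also be taken with step length two.*

**Proof.** Fix any $\beta\in(0,1)$. In case (i), we may take $\bar X$ and $\bar S$ diagonal. All centers and iterates are then diagonal, so $Z_U=0$. By (9),

$$\|Z^+\|\le(1-\tfrac\beta2)\|Z\|+K(\|Z\|^2+t).\tag{10}$$

In case (ii), formula (9) with $\beta=1$ shows that a centering step maps $Z$ to $\frac12Z+O(\|Z\|^2+t)$. A doubled centering step therefore maps $Z$ to $O(\|Z\|^2+t)$. So (10) holds for a step (9) followed by a doubled centering step, and the intermediate coordinate is $O(\|Z\|+t)$.

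By (10), any sufficiently small ball around $Z=0$ is invariant once $t$ is small enough. By (K1) and (K2), this state is reached in a number of steps independent of $\varepsilon$. From then on, at most two steps multiply $\nu$ by $\beta$. Since $\beta$ is arbitrary, the claim follows. $\square$

### 2.4. A Local Lower Bound

**Theorem 7.** *Suppose that (1) and strict complementarity hold, with $\bar X\ne0$ and $\bar S\neq0$. Fix $\gamma\in(0,\frac14)$, then a sufficiently small $\tau>0$, and $\delta\in(0,1)$. There is a constant $K'$ such that the following holds for all sufficiently small $\nu$. From every point of $\mathcal N_\tau(\nu)$ outside a subset of relative volume at most $\delta$, every $\tau$-run needs at least $\log_{1/\gamma}(1/\nu)-K'$ steps to reach $\nu_k\le\nu^2$.*

**Proof.** Consider any step of the run, and let $t\le\sqrt\nu$ belong to its first point. By Lemma 2, $Z$ and $Z^+$ are $O(\tau)$. Hence, uniformly in $\beta\in(0,1]$,

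$$X'=\mathrm{diag}(E,\beta E)+O(\tau+t),\qquad S'=\mathrm{diag}(\beta E,E)+O(\tau+t).$$

Substituting into (8) gives $\zeta=\beta+O(\tau+t)$.

The smooth function $(X'+S')_U$ vanishes when $t=0$ and $Z_U=0$, because (8) is then invariant under conjugation by $\mathrm{diag}(E,-E)$. By Lemma 3, its derivative in $Z_U$ at $Z=0$, $t=0$, $\zeta=\beta$ is half the identity. Therefore, uniformly in $\beta$,

$$(X'+S')_U=\tfrac12Z_U+O\big((\tau+t)\|Z_U\|+t\big).$$

Put $W=(X+S)_U$. Then $W=t(Z_U+O(t))$ and $W^+=t(X'+S')_U$. For small $\tau$ and $\nu$, we get $\|W^+\|\ge\sqrt\gamma\,\|W\|-K\nu$. Consequently,

$$K\sqrt{\nu_k}\ge\|W^k\|\ge\gamma^{k/2}\|W^0\|-2K\nu.\tag{11}$$

By Lemma 2, in the coordinate $Z$ the set $\mathcal N_\tau(\nu)$ lies between the balls of radii $\tau/K$ and $K\tau$. The off-diagonal block is nonempty. So there is $c>0$, independent of $\nu$, such that the points with $\|Z_U\|<c$ have relative volume at most $\delta$.

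All other starting points have $\|W^0\|\ge\frac c2\sqrt\nu$ for small $\nu$. If $\nu_k\le\nu^2$, then (11) gives $\gamma^k\le(6K/c)^2\nu$, which is the claim. $\square$

## 3. A Lower Bound from the Standard Starting Point

Theorem 7 leaves open whether a run can steer through the exceptional points. We now construct problems on which this cannot help. In this section, $\kappa>0$ is sufficiently small, and $K$ and all $O$-constants are **absolute**. In particular, they do not depend on $\kappa$, $\mu$ or $\theta$.

### 3.1. The Example and Its Perturbed Problems

**Example 1.** Let $b=(1,1)^T$ and

$$A_1=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&-1&0\\-1&0&0\\0&0&1\end{bmatrix},\qquad C=\begin{bmatrix}0&0&0\\0&1&0\\0&0&0\end{bmatrix}.$$

With $(s,w)=-y^T$, problem (D) minimizes $s+w$ subject to $s\ge w^2$ and $w\ge0$. An optimal solution is $X^*=\mathrm{diag}(1,0,1)$, $y^*=0$, $S^*=C$.

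Put $\eta=\kappa^2$ and $h=1/(1+2\eta)$. We start at $y^0=0$ and

$$X^0=\begin{bmatrix}1+\eta h^3&\eta h^2&0\\ \eta h^2&\eta h&0\\0&0&1+2\eta\end{bmatrix},\qquad S^0=\begin{bmatrix}\eta&-\eta h&0\\-\eta h&1+2\eta+\eta h^2&0\\0&0&\eta h\end{bmatrix}.$$

Direct computation gives

$$X^0S^0=\eta E,\qquad X^*\preceq X^0,\qquad S^*\preceq S^0.\tag{12}$$

In subsection 3.4, we use (5) to move this point to $(E,0,E)$.

Since (3) has a unique solution, the steps preserve the block structure. With $g=\nu\eta\le\kappa^2$, every iterate has the form

$$X=\begin{bmatrix}p&a&0\\a&x&0\\0&0&\pi\end{bmatrix},\qquad S=\begin{bmatrix}s&-w&0\\-w&q&0\\0&0&w\end{bmatrix},$$

where

$$p=1+h^3g,\qquad q=1+(2+h^2)g,\qquad \pi=1+2a+2(1-h^2)g.\tag{13}$$

We call an iterate *$\kappa$-central* if $X,S\succ0$ and the eigenvalues of $XS$ lie in $[(1-\kappa)^2g,(1+\kappa)^2g]$. Let $\rho$ be the determinant of the leading $2\times2$ block of $P$.

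**Lemma 8.** *At a $\kappa$-central iterate, each of $x,s,w$ equals $g(1+O(\kappa))$. Moreover, $a=O(\sqrt g)$ and $\rho=1+O(\kappa)$.*

**Proof.** By (13),

$$s+x+w\le ps+qx+(\pi-2a)w=X\bullet S=O(g).$$

Thus $a^2\le px=O(g)$, and $p,q,\pi$ all equal $1+O(\kappa)$.

Let $d=sq-w^2$, and compare diagonal entries in $(1-\kappa)^2gS^{-1}\preceq X\preceq(1+\kappa)^2gS^{-1}$. Up to factors $1+O(\kappa)$, this gives $p=gq/d$, $x=gs/d$ and $\pi=g/w$. Hence $d$ and $w$ equal $g(1+O(\kappa))$. The same then holds for $s=(d+w^2)/q$ and for $x$.

Finally, $\rho^2=(px-a^2)/d$, and $(px-a^2)d=g^2(1+O(\kappa))$ because it is a product of two eigenvalues of $XS$. $\square$

### 3.2. Analysis of One Step

Define

$$\omega=\frac ws,\qquad Y=\omega x-a=-\frac{(XS)_{21}}{s}.$$

Factor the leading block of $P$ as $U\,\mathrm{diag}(d_1,d_2)\,U^T$, where $U=\begin{bmatrix}1&u\\0&1\end{bmatrix}$. Then $\rho=d_1d_2$. Put

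$$\bar p=p-2ua+u^2x,\qquad \bar q=q-2uw+u^2s.$$

Define $\bar p^+$ and $\bar q^+$ by the same formulas at the new iterate, keeping the old $u$.

**Lemma 9.** *For a full step between positive definite iterates, put $D=x^+-\rho s^+$. Then*

$$s^+=\sqrt{\frac{\mu s}{\bar p}}-s\,\frac{\bar p^+-\bar p}{\bar p},\qquad w^+=\sqrt{\frac{\mu w}{\pi}}-w\,\frac{\pi^+-\pi}{\pi},\tag{14}$$

$$D=\rho s\,\frac{\bar p^+-\bar p}{\bar p}-x\,\frac{\bar q^+-\bar q}{\bar q},\qquad u=\omega-\frac{Y}{x+\rho s},\tag{15}$$

$$Y^+=\lambda Y+D(\omega^+-\omega),\qquad\text{where }\ \lambda=\frac{\rho s+D}{x+\rho s}.\tag{16}$$

**Proof.** Transform the leading blocks by $X\mapsto U^{-1}XU^{-T}$ and $S\mapsto U^TSU$. The equation $PSP=X$ becomes

$$\bar p=d_1^2s,\qquad x=d_2^2\bar q,\qquad a-ux=\rho s(u-\omega).$$

The last of these gives the formula for $u$. Equation (4) becomes

$$\begin{aligned}\bar p^++d_1^2s^+&=\bar p+\sqrt\mu\,d_1,\\ x^++d_2^2\bar q^+&=x+\sqrt\mu\,d_2,\\ a^+-ux^++\rho s^+(u-\omega^+)&=\rho s(u-\omega).\end{aligned}$$

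The first equation gives $s^+$. The second gives $x^+=\sqrt\mu\,d_2-x(\bar q^+-\bar q)/\bar q$, and the terms with $\sqrt\mu$ cancel in $D$. The third gives

$$Y^+=D(\omega^+-u)+\rho s(\omega-u),$$

which is (16). Finally, the $(3,3)$ entry of (4), with $P_{33}=\sqrt{\pi/w}$, gives $w^+$. $\square$

### 3.3. A Potential Function

The last term of (16) can have either sign, so we add two correction terms to $Y$. Define

$$\ell=\frac{\omega-1}{2}+g,\qquad \Phi=Y-2g\ell^2+g^3.$$

**Lemma 10.** *Consider a full step with any $\mu>0$ and $\theta\in[0,1)$ between two $\kappa$-central iterates. If $\Phi>0$, then $\Phi^+\ge(\frac12-K\kappa)\Phi$.*

**Proof.** Let $\beta=1-\theta$, so that $g^+=\beta g$. Lemma 8, applied at both iterates, shows that $\omega-1$, $\omega^+-1$, $\ell$ and $\ell^+$ are $O(\kappa)$. It also gives

$$D=O(\kappa g),\qquad \lambda=\tfrac12+O(\kappa),\qquad Y^+=\lambda Y+O(\kappa^2g).\tag{17}$$

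*Case 1: $|Y|\ge\kappa g$.* Both $\Phi-Y$ and $\Phi^+-Y^+$ are $O(\kappa^2g)=O(\kappa|Y|)$. By (17), $\Phi^+=(\frac12+O(\kappa))\Phi$, as required.

*Case 2: $|Y|<\kappa g$.* Now $Y^+=O(\kappa g)$, and $u=1+O(\kappa)$ by (15). Since $a=\omega x-Y$, we have $a=g+O(\kappa g)$ and $a^+=\beta g+O(\kappa g)$. By (13) and Lemma 8, up to errors $O(\kappa g)$,

$$\bar p=\bar p^+=1,\qquad \bar q=\pi=1+2g,\qquad \bar q^+=\pi^+=1+2\beta g.$$

Substituting into (14) and (15), we obtain

$$D=2\theta g^2+O(\kappa g^2),\qquad \sqrt{\mu s/\bar p}=s^++O(\kappa g^2),$$

$$w^+=s^+\sqrt{\omega\bar p/\pi}+2\theta g^2+O(\kappa g^2).$$

Put $L=\ell/g$, so that $\omega-1=2g(L-1)$. Since $\omega-1=O(\kappa)$,

$$\sqrt{\omega\bar p/\pi}=1+g(L-2)+O\big(\kappa g(|L|+1)\big).$$

Dividing $w^+$ by $s^+=\beta g(1+O(\kappa))$ now gives

$$\omega^+-\omega=g\Big(\frac{2\theta}\beta-L+e\Big),\qquad \ell^+=g\Big(\frac L2+\frac{\theta^2}\beta+\frac e2\Big),\qquad e=O\Big(\kappa\Big(|L|+\frac1\beta\Big)\Big).\tag{18}$$

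By (16),

$$\Phi^+-\lambda\Phi=D(\omega^+-\omega)-2\beta g(\ell^+)^2+\beta^3g^3+\lambda(2g\ell^2-g^3).$$

Both $|L|+1/\beta$ and $\beta(|L|+1/\beta)^2$ are at most $2(L^2+1/\beta)$. Hence (18) and the estimates for $D$ and $\lambda$ yield

$$\frac{\Phi^+-\lambda\Phi}{g^3}=Q+O\Big(\kappa\Big(L^2+\frac1\beta\Big)\Big),\tag{19}$$

where

$$\begin{aligned}Q&=2\theta\Big(\frac{2\theta}\beta-L\Big)-2\beta\Big(\frac L2+\frac{\theta^2}\beta\Big)^2+\beta^3+L^2-\frac12\\&=\frac{1+\theta}2(L-2\theta)^2+\frac{2\theta^2+\beta^4-\beta/2}{\beta}.\end{aligned}$$

The last numerator equals $(\beta^2-\frac12)^2+3(\beta-\frac34)^2+\frac1{16}$. Since $L^2\le2(L-2\theta)^2+8/\beta$, it follows that

$$Q\ge\frac12(L-2\theta)^2+\frac1{16\beta}\ge\frac1{144}\Big(L^2+\frac1\beta\Big).$$

For small $\kappa$, this dominates the error term in (19). Thus $\Phi^+\ge\lambda\Phi$, and (17) completes the proof. $\square$

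### 3.4. Complexity Analysis

We can now prove the main result.

**Theorem 11.** *Let $\tau>0$ and $\gamma\in(0,\frac14)$. There are a constant $c>0$ and a pair (P), (D) with the following properties. Both problems are strictly feasible. The optimal solution is unique, is strictly complementary, and satisfies (1) with $\xi=1$. Every standard $\tau$-run satisfies, at each of its iterates,*

$$\nu_k\ge c\gamma^k,\qquad X^k\bullet S^k\ge c\gamma^k.$$

*One can take $n=3\lceil\tau^2/\kappa^2\rceil$, where $\kappa>0$ depends only on $\gamma$.*

**Proof.** Choose $\kappa$ so small that Lemmas 8 and 10 apply and $\frac12-K\kappa\ge\sqrt\gamma$. At the starting point of Example 1, we have $\omega=h$, $Y=0$ and $\ell=2\eta^2h$. Hence

$$\Phi_0=\eta^3-8\eta^5h^2>0.$$

Consider any sequence of $\kappa$-central iterates from this point, linked by full steps. Lemma 10 gives $\Phi_k\ge\gamma^{k/2}\Phi_0$. Lemma 8 gives $\Phi_k\le|Y_k|+g_k^3=O(\sqrt{g_k})$. Therefore

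$$\nu_k=g_k/\eta\ge c\gamma^k,\tag{20}$$

where $c>0$ depends only on $\kappa$.

Next, take the direct sum of $N=\lceil\tau^2/\kappa^2\rceil$ copies of Example 1 and of its starting point. Let $\mathcal B=\{i:X_{ii}^*=1\}$, and add the constraints $X_{ij}=0$ for $i<j$ in $\mathcal B$. The constraint matrices remain independent, and the starting point satisfies the new constraints.

The matrix $X=E$ is strictly feasible. So is the dual point with $s=w=\frac12$ in every copy and with zero multipliers for the new constraints. Also, $X^*+S^*=E$.

The solution is unique. Any optimal $X$ satisfies $XS^*=0$, so it is supported on $\mathcal B\times\mathcal B$, where the constraints determine it. Any optimal $S$ vanishes on $\mathcal B\times\mathcal B$, which forces $y=0$.

If an iterate consists of $N$ identical blocks, then $N$ copies of the step for Example 1 solve (3), with $\Delta y_i=0$ for the new constraints. By uniqueness of the step, all iterates consist of $N$ identical blocks. Each eigenvalue of $XS$ thus has multiplicity at least $N$. By (2), the condition $\sigma(X,S;\nu\eta)\le\tau$ implies

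$$\big|1-\sqrt{\lambda_i(XS)/g}\,\big|\le\tau/\sqrt N\le\kappa.$$

So each block is $\kappa$-central, and (20) applies.

Finally, apply (5) with $R=(X^0)^{1/2}$ and our value of $\eta$. By (12), the starting point becomes $(E,0,E)$, and the transformed optimal matrices are both $\preceq E$. Their product is zero, so their ranges are orthogonal and (1) holds with $\xi=1$.

The standard $\tau$-runs of the transformed problem are exactly the images of the sequences with $\sigma(X,S;\nu\eta)\le\tau$. They therefore satisfy (20), and $X^k\bullet S^k\ge n(1-\kappa)^2\nu_k\ge\nu_k$. $\square$

Theorem 5 and Theorem 11, with $\gamma\to\frac14$, give the exact constant.

**Corollary 12.** *Let $k(\varepsilon)$ be the least number of steps in which a standard $\frac12$-run reaches an $\varepsilon$-solution of a given problem. Taking suprema over all strictly complementary SDO problems that satisfy (1),*

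$$\sup\ \liminf_{\varepsilon\to0}\frac{k(\varepsilon)}{\log(1/\varepsilon)}=\sup\ \limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log4}.$$

## 4. Conclusion

We determined the best worst-case asymptotic rate of the full NT steps of [3] on strictly complementary problems satisfying (1), when the iterates stay in the neighborhood used there. Near the solution, the update $\theta=\frac3{20n}$ can be raised to $\frac34$, with a suitable barrier parameter. No parameter rule guarantees a better rate over this class, even when the solution is unique.

The obstruction is the off-diagonal block, which the quadratic kernel only halves. It is absent in LO, and doubling the centering step removes it. The lower bounds do not cover damped steps or iterates that leave the neighborhood. They also do not address the dependence on $n$ at moderate accuracy.
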